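# Repeating Adjustment Windows Can Be Uncomputably Long in Multi-Action Causal Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Windowed causal imitation learning selects adjustment sets on a short proxy diagram and reuses their lags at every timestep. It assumes a time-homogeneous diagram in which confounding reaches back at most $k$ steps. Under this assumption, we show that a window of $k$ steps suffices whenever the sequential $\pi$-backdoor criterion can be met at all, provided that the lags may vary with time. If the lags must repeat, no computable enlargement of the window suffices.

We construct diagrams with $k=2$ and a fixed number of actions per timestep, each with its own adjustment set. Time-varying sets need no past timestep in these diagrams. Yet the shortest repeating window valid at all horizons is longer than the running time of an arbitrary program, and it exists exactly when that program halts. With a window no longer than the running time, behavioral cloning fails almost completely in some time-homogeneous linear Gaussian environment.

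## 1 Introduction

Causal imitation learning uses a causal diagram to decide which observations an imitator should condition on. The sequential $\pi$-backdoor criterion (Kumor et al., 2021) makes this choice separately for every action in an episode. Over thousands of steps, it is far more convenient to build one encoder and use it throughout.

Tagor, Li, and Bareinboim (2026) propose such an encoder. They solve the adjustment problem on $k+1$ timesteps and slide the resulting lags along the episode. Their Theorem 1 asserts that this is valid under $k$-bounded, time-homogeneous confounding. It combines two claims: that adjustment sets can be *short*, and that they can *repeat*.

We determine how far each claim holds. The theorem fails as stated, because the proxy can be imitable when the full problem is not (Example 1). If the full problem meets the criterion, the first claim is correct (Theorem 1).

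One might hope to save the second claim with a longer proxy and a wider window. With several actions per timestep, this is impossible (Theorem 2). The necessary window exceeds every computable function of the number of variables. Deciding whether any repeating window works is equivalent to the halting problem. By contrast, separation and effect identification in time-homogeneous diagrams can be decided on segments of computable length (Gerhardus et al., 2023; Jahn et al., 2025). Appendix A discusses earlier work and the ideas we borrow.

**Notations.** Capital letters denote nodes and bold letters denote sets of nodes. The set $\mathrm{An}(Y)$ contains $Y$ and its ancestors. A node at timestep $t\in\{0,\dots,H\}$ has *depth* $H-t$. The *tail* of $U\to V$ is $U$. We write $\|\cdot\|$ for the $L^2$ norm and $u^\omega$ for the infinite repetition of a word $u$.

## 2 The Challenge of Reusing Adjustment Sets

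**Definition 1 (Template).** A *template* is a finite ordered list of variable types, some of them actions, with finitely many directed and bidirected edges of specified lags. Repeating it over timesteps $0,\dots,H$ gives a diagram $\mathcal G$. Nodes are ordered by timestep and then by type, and directed edges respect this order. A latent reward $Y$ comes last, at timestep $H$, and is attached at fixed lags. All other nodes are observed.

Templates are time-homogeneous by definition. The remaining condition of Tagor et al. is equivalent to the following one. A *C-component* is a connected component of the bidirected edges.

**Assumption 1 ($k$-bounded influence).** At every horizon, each C-component and its parents lie within $k+1$ consecutive timesteps.

**Definition 2 (Scope and pattern).** A *scope* assigns to each action node $K$ a set $\mathbf Z_K$ of earlier nodes. Its *window* is the largest lag it uses. A *pattern* assigns to each action type a finite set of (type, lag) pairs, referring to earlier nodes. It defines a scope at every horizon by using these pairs at every timestep, omitting nodes before time $0$.

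### 2.1 Admissibility and Exactness

**Definition 3 (Sequential $\pi$-backdoor; Kumor et al., 2021).** Obtain $\mathcal G'_K$ by removing all edges into each action $K'$ after $K$, including bidirected edges, and giving $K'$ the parents $\mathbf Z_{K'}$. A scope is *admissible* if every action $K$ satisfies one of the following:

1. $\mathbf Z_K$ d-separates $K$ from $Y$ in $\mathcal G'_K$ with the edges out of $K$ deleted.
2. $K\notin\mathrm{An}(Y)$ in $\mathcal G'_K$.

*Cloning* on a scope draws each action from the expert's conditional law $P(K\mid\mathbf Z_K)$. Kumor et al. prove that cloning on an admissible scope reproduces the expert's law of $Y$ in every compatible structural causal model.

Our lower bound needs only simple models. In a *linear model*, each node, including $Y$, is a finite and possibly empty vector of *coordinates*. Each bidirected edge carries finitely many independent standard Gaussian latents. A coordinate is a linear combination of its node's parent coordinates and incident latents, plus its own centered Gaussian noise of positive variance. A cloned action is then its regression on $\mathbf Z_K$ plus fresh noise with the residual covariance.

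A scope is *exact* if the expert and the clone give $Y$ the same law in every linear model. Thus admissible scopes are exact.

**Example 1 (A misleading proxy).** Each timestep has one action $X$, followed by $R,O^0,\dots,O^3$. The edges are
$$X_t\to R_t\to R_{t+1},\qquad X_t\leftrightarrow O^0_t,\qquad O^i_t\to O^{i+1}_{t+1},\qquad R_H\to Y\leftarrow O^3_H .$$
Assumption 1 holds with $k=1$. With at most three timesteps, no $O^0_t$ is an ancestor of $Y$, and every scope drawn from $\mathrm{An}(Y)$ is admissible.

With four or more timesteps, the path $X_{H-3}\leftrightarrow O^0_{H-3}\to\cdots\to O^3_H\to Y$ cannot be blocked by nodes before $X_{H-3}$. This action also remains an ancestor of $Y$ through $R$. Hence no scope is admissible, contrary to Theorem 1 of Tagor et al. $\blacksquare$

## 3 Limits of Windowed Causal Adjustment

### 3.1 Time-Varying Windows

Example 1 leads us to consider problems that do have an admissible scope. For these, the window proposed by Tagor et al. is long enough.

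**Theorem 1 (Short windows suffice).** Under Assumption 1, if some scope is exact at horizon $H$, then some scope of window at most $k$ is admissible at horizon $H$.

### 3.2 Repeating Windows

Fix a deterministic universal Turing machine with one semi-infinite tape. Let $T(p)\in\{1,2,\dots,\infty\}$ be its running time on the binary input $p$.

**Theorem 2 (The cost of repetition).** From $p$ one can compute a template with $|p|+O(1)$ variable types, of which a fixed number are actions. It satisfies Assumption 1 with $k=2$, all its bidirected edges have lag $0$, and the following hold.

* **(a)** At every horizon, some scope of window $0$ is admissible.
* **(b)** If $T(p)<\infty$, some pattern of window $O((T(p)+|p|)^5)$ is admissible at every horizon.
* **(c)** No pattern of window $w\le T(p)$ is exact at any horizon $H\ge w+3$. Moreover, for each such pattern and horizon and each $\eta>0$, there is a model with time-homogeneous linear Gaussian dynamics and a reward in $\{0,1\}$ in which the expert earns at least $1-\eta$ and the clone earns at most $\eta$.

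**Corollary 1.** Consider templates that satisfy Assumption 1 with $k=2$ and have at most a suitable constant number of action types.

1. Deciding whether some pattern is admissible at every horizon is complete for the recursively enumerable sets. With "exact" in place of "admissible", the problem remains undecidable.
2. Among templates that have such a pattern, its smallest window is not bounded by any computable function of the number of types.

All proofs are in Appendix B.

### 3.3 The Construction

We force an adjustment set to spell out a walk in a finite automaton. A *loop* is a nonempty walk from a distinguished state $q_0$ to itself, with no intermediate visit to $q_0$. Each transition $\tau$ has a label $(\lambda_1(\tau),\lambda_2(\tau),\lambda_3(\tau))\in\Gamma^3$, so a loop reads three words, called its *tapes*. The alphabet $\Gamma$ includes $0$, $1$ and a separator $\#$.

**Lemma 1.** There is a fixed nondeterministic automaton whose loops all begin with $(\#,\#,\#)$ and which has the following properties for every $p$. Here $u,v$ denote words without $\#$.

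1. If a loop of length $\ell$ reads prefixes of $(\#u)^\omega,(\#v)^\omega,(\#p)^\omega$, then $T(p)\le\ell$.
2. If $T(p)<\infty$, then for some $u,v$, a loop of length $O((T(p)+|p|)^5)$ reads whole powers of $\#u,\#v,\#p$.

Number the transitions $1,\dots,m$. Write $\#p=x_0\cdots x_{n-1}$, with indices modulo $n$. A *flag* is a state $q$, a pair $(i,\sigma)\in\{1,2,3\}\times\Gamma$, or one of two symbols $*,\dagger$. A timestep contains, in order:

1. a pair $F^\varphi,E^\varphi$ for every flag $\varphi$, with the pairs for $(1,\#)$ and $(2,\#)$ last;
2. $D^0,\dots,D^{n-1},S,V,J$;
3. $R^m,N^m,\dots,R^1,N^1$;
4. $M^\tau,L^\tau$ for every transition $\tau$;
5. $A,B,X$.

The actions are the $F^\varphi$, the $R^\tau$, and $J,A,B,X$. For $i=1,2$, call $C^i=F^{i,\#}$ a *comparator*. **In this construction, subscripts denote depth**, so $d+1$ is one step earlier than $d$.

| Part | Edges, for every $d$ |
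|---|---|
| Confounding | $F^\varphi_d\leftrightarrow E^\varphi_d$; $\ R^\tau_d\leftrightarrow N^\tau_d$; $\ M^\tau_d\leftrightarrow L^\tau_d$; $\ A_d\leftrightarrow X_d\leftrightarrow B_d$ |
| Tracks | $A_{d+1}\to A_d\to X_d$; $\ B_{d+1}\to B_d\to X_d$; $\ V_{d+1}\to V_d\to J_d$; $\ B_d\leftarrow S_d\to V_d$ |
| Veto | $F^\dagger_d\to V_d$; $\ E^\dagger_{d+1}\to E^\dagger_d$ |
| Selector | $A_d\leftarrow R^1_d\leftarrow\cdots\leftarrow R^m_d\to B_d$; $\ N^\tau_d\to M^\tau_d\to B_d$; $\ L^\tau_d\to A_d$ |
| States | For $\tau$ from $q$ to $q'$: $\ E^{q''}_d\to L^\tau_d$ for all $q''\ne q$; $\ F^{q'}_{d+1}\to L^\tau_d$; $\ E^*_{d+1}\to L^\tau_d$ if $q'\ne q_0$ |
| Labels | $F^{i,\sigma}_d\to L^\tau_d$ if $\sigma=\lambda_i(\tau)$, and $E^{i,\sigma}_d\to L^\tau_d$ otherwise |
| Endpoints | $F^{q_0}_d\to A_d,A_{d-1}$; $\ F^*_d\to B_d,B_{d-1}$; $\ E^*_d\to B_d,A_{d-1}$ |
| Comparators | For $i=1,2$: $\ C^i_{d+1}\to C^i_d$; $\ F^{i,\sigma}_d\to C^i_d$ for $\sigma\ne\#$ |
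| Input ring | $D^{j+1}_{d+1}\to D^j_d$; $\ F^{3,x_j}_d\to D^j_d$ |

We attach the reward in two ways:
$$\text{Task 1: }\mathrm{pa}(Y)=\{X_0,D^0_0,V_0\},\qquad \text{Task 2: }\mathrm{pa}(Y)=\{X_0,D^0_0,J_0,E^\dagger_0\}.$$
The template of Theorem 2 doubles every lag. Even depths carry Task 1 and odd depths carry Task 2. The two copies share only $Y$, and a pattern must serve both.

Intuitively, Task 1 asks $X$ to block arbitrarily long paths through the $B$ and $V$ tracks. Task 2 prevents it from doing so on the $V$ track. It must therefore cut $B$, and the endpoint edges force it to cut $A$ at a smaller depth. At each depth between the two cuts it must block the selector, which amounts to choosing a transition. The flags make these transitions form a walk. Finally, a comparator uses the same lags at every separator, so the blocks on its tape must agree.

## 4 Conclusion

Bounded confounding limits how far back an imitator must look, but it does not let the imitator use the same lags at every step. With several actions per timestep, the extra window needed to make the lags repeat has no computable bound. A general method for windowed adjustment must therefore allow time-varying inputs, assume more about the diagram, or give up completeness.

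# Supplementary Materials

## A Related Work

**Causal imitation learning.** Zhang et al. (2020) treat a single decision. Kumor et al. (2021) give the sequential criterion and a polynomial-time algorithm for a given finite diagram. Their Markov-boundary construction suggests Theorem 1, and the choice of window $k$ is due to Tagor et al. (2026). The latter also show by example that the largest edge lag can be too short a window. We know of no earlier lower bound on the cost of repetition when their assumption holds. Jamshidi et al. (2023) prove NP-hardness of imitability with context-specific independences, which we do not use.

**Finite segments of time series.** Gerhardus et al. (2023) decide separation in infinite time series diagrams. For effect identification, Jahn et al. (2025) bound the necessary segment length by $2^{O(nk\log(nk+1))}$ for $n$ types and lag $k$, and give a linear lower bound. Corollary 1 rules out any comparable bound for the window of a pattern.

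**Borrowed ideas.** Comparing a computation history with a shifted copy is the standard argument for Post's (1946) correspondence problem. Bernstein et al. (2002) encode tilings in decision rules. Undecidability for partially observed control (Madani et al., 2003) concerns a numerical model, whereas our input is only a graph. Our coloring test is a form of the pruning test for d-separation (Darwiche, 2009), and our open walks follow Shachter (1998). The test models below adapt the parity-chain counterexamples of Kumor et al. to Gaussian variables.

## B Proofs

### B.1 Certifying Admissibility

For an action $K$, delete its outgoing edges from $\mathcal G'_K$. Let $\mathcal D_K$ be the subgraph induced by the ancestors of $\{K,Y\}\cup\mathbf Z_K$.

**Coloring test.** Suppose that $\mathcal D_K$ can be colored with $K$ red and $Y$ blue so that every bichromatic edge is directed and has its tail in $\mathbf Z_K$. Then condition 1 of Definition 3 holds. Indeed, a d-connecting path would lie in $\mathcal D_K$, and it would be blocked at the tail of a bichromatic edge.

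Call a set $\mathbf W\ni Y$ *closed* if it contains the parents of its non-actions and the adjustment sets of its actions. Following directed paths backward from $Y$ shows that every action outside $\mathbf W$ satisfies condition 2. For an action $K\in\mathbf W$, it also gives the first of two facts.

* **(C1)** The nodes of $\mathcal D_K$ after $K$ belong to $\mathbf W$, and so do their parents in $\mathcal D_K$.
* **(C2)** Every node of $\mathcal D_K$ outside $\mathbf W$ has a directed path in $\mathcal G$, through nodes outside $\mathbf W$, to an action of $\mathbf W$ that is not after $K$.

For (C2), follow a directed path toward $\{K,Y\}\cup\mathbf Z_K$ until it first meets $\mathbf W$. That node is not after $K$ by (C1), and it is an action by closure.

### B.2 Consequences of Exactness

**Setup and notation.** Throughout this subsection, fix a diagram and an exact scope.

The *inputs* of a non-action, including $Y$, are its parents. The inputs of an action $K$ are the nodes of $\mathbf Z_K$ having a directed path to $K$ with no other node in $\mathbf Z_K$. The *active* nodes form the smallest set that contains $Y$ and the inputs of its members. In particular, if a directed path into an active action $K$ meets $\mathbf Z_K$, then its last node in $\mathbf Z_K$ is active.

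To *copy* a coordinate along a directed path, add a coordinate at each subsequent node, equal to the preceding one plus independent noise of variance $\delta^2$. Suppose that the path witnesses an input of $K$. The accumulated noise is then independent of $\mathbf Z_K$ and of the other coordinates of $K$. So cloning also produces the original coordinate plus independent noise of that variance.

By concatenating such paths, we can *relay* any coordinate $f$ of an active node to $Y$. Under both agents, the result is
$$f^Y=f+\nu,\qquad \|\nu\|=O(\delta),$$
where $\nu$ is independent of $f$ and has the same law for both. Distinct relays have independent noises. Relaying a node changes only later nodes, so exactness implies that **each active node has the same law under both agents**, in every linear model.

**Lemma 2.** If $f,g$ are coordinates of inputs of the same active action $K$, then $\mathbb E[fg]$ is the same under both agents.

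*Proof.* Copy $\varepsilon f$ and $\varepsilon g$ along their input paths, with unit noises. Under either agent, the two copies at $K$ have covariance $\varepsilon^2\mathbb E[fg]$. Since $K$ is active, the claim holds in the enlarged model for every $\varepsilon\ne0$.

All covariance matrices remain nonsingular at $\varepsilon=0$, so the clone is continuous in $\varepsilon$. At $\varepsilon=0$, the added coordinates are independent of the original model. Let $\varepsilon\to0$. $\square$

**Lemma 3 (Exclusion).** Let $K$ be an active action. There is no path
$$K\leftarrow\cdots\leftarrow U\leftrightarrow I_1\leftrightarrow\cdots\leftrightarrow I_j,$$
with $U=K$ allowed, such that the directed part avoids $\mathbf Z_K$, the $I_i$ are active non-actions, $I_j$ is after $K$, and the other $I_i$ are before $K$.

*Proof.* Put latents $\xi_1,\dots,\xi_j$ on the bidirected edges, and let $\xi_{j+1}=0$. Give $U$ the coordinate $\xi_1$ and give $I_i$ the coordinate $f_i=\xi_i+\xi_{i+1}$, each with noise of variance $\delta^2$. Copy the first coordinate to $K$, obtaining $h$. Under the expert, $h-f_1+f_2-\cdots\pm f_j$ has norm $O(\delta)$.

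The only coordinates in $\mathbf Z_K$ are among $f_1,\dots,f_{j-1}$ and their noisy copies. This remains true after we relay $h$ and all the $f_i$. Cloning therefore adds to $h$ fresh noise of variance at least
$$\operatorname{Var}(\xi_1\mid \xi_1+\xi_2,\dots,\xi_{j-1}+\xi_j)=1/j.$$
This noise is independent of every $f_i$. The relayed alternating sum has norm at least $j^{-1/2}-O(\delta)$ under cloning, which contradicts exactness. $\square$

In our construction, Lemma 3 implies that $F^\varphi_d$ and $E^\varphi_d$ are never both active. Neither are $R^\tau_d$ and $N^\tau_d$.

Now suppose that the last node before $Y$ is an action $X$ with $X\to Y$. Write $\mathbf Z=\mathbf Z_X$. An *open walk* starts at $X$, never returns to it, avoids the edge $X\to Y$, and stays in $\mathrm{An}(Y)$. Each interior occurrence of a node must be a collider exactly when that node is in $\mathbf Z$.

**Lemma 4 (Active cuts).** No open walk ends at $Y$, and every node of $\mathbf Z$ at which an open walk ends is active.

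Color a node red if it is $X$ or the end of an open walk, requiring the walk to end in an arrowhead if the node is in $\mathbf Z$. Color the rest of $\mathrm{An}(Y)$ blue. Then every bichromatic edge other than $X\to Y$ is directed and has an active tail in $\mathbf Z$.

*Proof.* We induct on the length of an open walk ending at $U\in\mathbf Z\cup\{Y\}$. Its colliders end shorter open walks, so they are active.

**Step 1: A model on the walk.** Give every node occurrence its own coordinate, and every bidirected edge occurrence its own latent. Each coordinate is the sum of the terms pointing to it along the walk, plus unit noise. Let $h,f_1,\dots,f_j,g$ be the coordinates at $X$, the colliders, and $U$.

Their covariance matrix is positive definite and tridiagonal, with positive entries next to the diagonal. The corner entry of its inverse is, up to sign, the product of those entries divided by the determinant. Hence $\operatorname{Cov}(h,g\mid f)\ne0$. Relay $h$ and every $f_i$.

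**Step 2: The end is not $Y$.** Suppose that $U=Y$, and write $\mathbb E[h\mid f]=\sum\gamma_if_i$. The coordinates in $\mathbf Z$ are the $f_i$ and noisy copies of them. Thus, under cloning, $h-\sum\gamma_if_i$ is fresh noise independent of $g$.

Exactness fixes $\|g\|$, so $\mathbb E[(h^Y-\sum\gamma_if_i^Y)g]=O(\delta)$ under cloning. Under the expert, it equals $\operatorname{Cov}(h,g\mid f)$. This is a contradiction for small $\delta$.

**Step 3: An end in $\mathbf Z$ is active.** Suppose that $U\in\mathbf Z$ is inactive. Follow a directed path from $U$ toward $Y$ to its first active node $K$. Then $K$ is an action and the path avoids $\mathbf Z_K$. Copy $g$ along this path, obtaining $g'$ at $K$, and relay $g'$.

The regression of $h$ on $\mathbf Z$ is $\sum\beta_if_i+\beta g$, with $\beta\ne0$. Its coefficients and its residual variance $\rho$ do not depend on $\delta$. Under both agents, the residual is independent of $g-g'$. Therefore
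$$\Big\|h^Y-\sum\beta_if_i^Y-\beta (g')^Y\Big\|=\sqrt{\rho+\beta^2\|g-g'\|^2}+O(\delta).$$

For the expert, $\|g-g'\|=O(\delta)$. For the clone, $g'$ contains fresh noise of variance $\operatorname{Var}(g'\mid\mathbf Z_K)$, independent of the earlier coordinate $g$. The set $\mathbf Z_K$ contains only other walk coordinates and noisy copies of them. So this variance is at least the variance of $g$ given all other walk coordinates, which is a positive constant. This contradicts exactness.

**Step 4: The coloring.** Take an edge other than $X\to Y$ between a red node $U$ and a blue node $U'$. If $U\in\mathbf Z$ is its tail, we are done.

Otherwise, append the edge to a walk witnessing that $U$ is red. The result is open unless this creates a collider at $U\notin\mathbf Z$. In that case, first follow a directed path from $U$ toward $Y$ until it meets $\mathbf Z\cup\{X\}$. It must do so, by Step 2. If it meets $\mathbf Z$, go there and back. If it meets $X$, replace the walk by the reverse of this path. We can now append the edge.

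Thus an open walk ends at $U'$ along the given edge. Since $U'$ is blue, it lies in $\mathbf Z$ and is the tail of the edge. It is active by Step 3. $\square$

### B.3 Proof of Theorem 1

Let $\mathbf W$ be the active set of the given exact scope. Define $\mathbf Z'_K$ to be the active nodes before $K$ at lag at most $k$. Then $\mathbf W$ is closed for the new scope. Fix an action $K\in\mathbf W$ and form $\mathcal D_K$ for the new scope.

Color a node blue if it is after $K$, or if a bidirected path of $\mathcal G$ consisting entirely of active non-actions joins it to a node after $K$. Color all other nodes red. Blue nodes and their parents are active. Those before $K$ have lag at most $k$, by Assumption 1 and the definition of the new scope. So every bichromatic directed edge has its tail in $\mathbf Z'_K$.

Suppose that $U\leftrightarrow I_1$ joins a red node to a blue one. Later actions have lost their bidirected edges, so $I_1$ is an active non-action. If $U$ is active, it must be an action, since it is red. If it is inactive, (C2) applies. In either case, a possibly trivial directed path leads from $U$ through inactive nodes to an active action $K'$ that is not after $K$.

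This path avoids the original set $\mathbf Z_{K'}$. Continue from $I_1$ along its bidirected path of active non-actions, stopping at the first node after $K'$. The resulting path contradicts Lemma 3. Hence the coloring test applies. $\square$

### B.4 Proof of Lemma 1

Write machine configurations between end markers, allowing blank padding. No configuration is then a proper prefix of another. Write $c\Rightarrow c'$ if the two have equal length and one move takes $c$ to $c'$. Let $\diamond$ be a new symbol. Consider triples of equally long words of the form
$$
\begin{aligned}
w_1&=\#\,x\,\#\,c\,y\,\#\cdots,\\
w_2&=\#\,x\,\diamond^{|c|}\,\#\,z\cdots,\\
w_3&=\#\,p'\,\#\cdots,
\end{aligned}
$$
with arbitrary continuations, subject to these conditions:

* $x$ contains neither $\#$ nor $\diamond$, and begins with an initial configuration for the binary input $p'$;
* $c$ is a configuration;
* $z=z_1\cdots z_j$ and $y=y_1\cdots y_j$, where $z_i\Rightarrow y_i$ for every $i$ and $y_j$ is halting.

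The factors $y$ and $z$ are aligned, and every comparison is between positions at bounded offset. Hence these triples form a regular language. Take an automaton for it with one initial state having no incoming transitions and one final state having no outgoing transitions. Merge these into $q_0$. The loops read exactly this language.

For part 1, periodicity gives $p'=p$ and $x=cy$, and makes $z$ a prefix of $x$. Thus $c=z_1$ is initial and $z_{i+1}=y_i$. The machine halts after $j\le\ell$ moves.

For part 2, pad the configurations of the halting computation to a common length $r=O(T(p)+|p|)$. Let $u$ be their concatenation and let $v=u\diamond^r$. The powers of $\#u,\#v,\#p$ of length $(|u|+1)(|v|+1)(|p|+1)$ form a triple in the language. $\square$

### B.5 Proof of Theorem 2(a) and (b)

The size bounds and Assumption 1 follow from the edge table. The two tasks meet only at the sink $Y$, so admissibility can be checked in each task separately.

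**Part (a).** Let $X_0$ condition on the other parents of $Y$. In Task 2, let $J_0$ condition on $D^0_0$ and $E^\dagger_0$. Leave all other sets empty. For these two actions, the coloring test applies with precisely the later nodes blue.

The other actions in the smallest closed set are the $F^{3,x_d}_d$ and, in Task 1, the $F^\dagger_d$. Each has no parents, and its partner is later and outside the closed set. By (C1), it is isolated in $\mathcal D_K$.

**Part (b).** Let $\tau_0,\dots,\tau_{\ell-1}$ be the loop from Lemma 1(2), extended periodically.

**Step 1: A closed set.** The *true* flags at depth $d$ are the source state of $\tau_d$, the three pairs $(i,\lambda_i(\tau_d))$, and $*$ if $\ell\mid d$. In particular, $q_0$ is true exactly when $\ell\mid d$. Let $\mathbf W_0$ contain $X_0$ and, at each depth $d$:

* $S_d$ and $D^{d\bmod n}_d$;
* for each $\varphi\ne\dagger$, the node $F^\varphi_d$ if $\varphi$ is true and $E^\varphi_d$ otherwise;
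* $R^{\tau_d}_d$ and $L^{\tau_d}_d$, together with $N^\tau_d$ and $M^\tau_d$ for $\tau\ne\tau_d$;
* $A_d$ and $B_d$ if $\ell\mid d$.

Form $\mathbf W$ by adding $Y$, together with all $V_d,F^\dagger_d$ in Task 1, or $J_0$ and all $E^\dagger_d$ in Task 2. Assign the following sets to its actions.

| Action | Adjustment set |
|---|---|
| $F^\varphi_d$, not a comparator | $\varnothing$ |
| $R^\tau_d$ | $\{N^{\tau'}_d:\tau'>\tau\}$ |
| $C^i_d$, where tape $i$ has block length $r$ | $C^i_{d+r}$ and all earlier tape-$i$ flag nodes in $\mathbf W_0$ of depth less than $d+r$ |
| $A_d,B_d,X_0,J_0$ | all earlier nodes of $\mathbf W_0$ at lag at most $2\ell$, plus $E^\dagger_0$ for $J_0$ |

By periodicity, all occurrences of an action type in $\mathbf W$ use the same lags. Using those lags everywhere gives a single pattern for both tasks, of window at most $2\ell$. The edge table shows that $\mathbf W$ is closed. It remains to apply the coloring test to its actions.

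**Step 2: Flags, selectors and $J$.** A flag action other than a comparator is isolated, as in part (a).

For $K=R^\tau_d$, color red the nodes $K$ and $R^{\tau'}_d,N^{\tau'}_d$ for $\tau'>\tau$. By (C1), $N^\tau_d$ is absent from $\mathcal D_K$, and the red $R$ nodes have no edges to nodes after $K$. The only bichromatic edges leave the conditioned $N$ nodes.

For $K=J_0$, color precisely the later nodes blue. No bidirected edge crosses this division. By (C1), each crossing directed edge has its tail in $\mathbf W_0\cup\{E^\dagger_0\}$, at lag at most $2\ell$. That tail is in $\mathbf Z_K$.

**Step 3: Comparators.** For $K=C^i_d$, color red $K$ and the earlier tape-$i$ flag nodes of depth less than $d+r$. The partner of $K$ is absent by (C1). The only edge entering the red set has tail $C^i_{d+r}\in\mathbf Z_K$.

An edge leaving the red set ends either after $K$ or at some $L^\tau_s$ with $d<s<d+r$. In the first case, its tail is in $\mathbf W$ by (C1). In the second case, no $A_j$ with $d<j\le s$ belongs to $\mathbf W$, because multiples of $\ell$ carry $\#$. So (C2) gives $L^\tau_s\in\mathbf W$, and again the tail is in $\mathbf W$. In both cases it lies in $\mathbf Z_K$.

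**Step 4: Tracks.** Let $K$ be $A_d$ or $B_d$ with $\ell\mid d$, or $X_0$ with $d=0$. Define colors
$$\alpha_s=\text{red}\iff s<d+\ell,\qquad \beta_s=\text{red}\iff s<d+2\ell .$$
They satisfy
$$\ell\nmid s\ \Rightarrow\ \alpha_s=\alpha_{s-1},\ \beta_s=\beta_{s-1};\qquad \ell\mid s\ \Rightarrow\ \alpha_{s-1}=\beta_s.\tag{1}$$
Color $K$ red and all later nodes blue. Color earlier nodes of depth $s$ as follows.

| Color | Nodes |
|---|---|
| $\alpha_s$ | $A$; tape flag pairs; the true state pair; $R^\tau,N^\tau$ for $\tau<\tau_s$; $M^\tau,L^\tau$ for $\tau\ne\tau_s$ |
| $\beta_s$ | $B$; the pair for $*$; $R^\tau,N^\tau$ for $\tau\ge\tau_s$; $M^{\tau_s},L^{\tau_s}$ |
| $\alpha_{s-1}$ | false state pairs |
| blue | $S,V,J$; the ring; the pair for $\dagger$ |

By (C2), $\mathcal D_K$ contains no $X_s$ with $s>0$ and no ring node outside $\mathbf W$. All its bidirected edges are monochromatic.

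By (C1), a directed edge into a node after $K$ has a tail that is blue or in $\mathbf Z_K$. Consider the other directed edges. A tail in $\mathbf W_0$ is either conditioned on or has depth greater than $d+2\ell$, in which case both ends are blue. Edges out of $V,F^\dagger,E^\dagger$ also have two blue ends.

The remaining tails lie outside $\mathbf W_0$. Their edges are all monochromatic:

* The nodes $A_s,B_s$ have $\ell\nmid s$, so (1) applies along the tracks.
* Selector nodes agree with their children by the table.
* Every $L$ child of such a flag node is outside $\mathbf W_0$, and so has color $\alpha$ at its own depth. This covers edges from tape and state flags into $L$ nodes.
* Tape flag edges within a timestep have color $\alpha_s$. If $C^i_s\notin\mathbf W_0$, then $\ell\nmid s$, and (1) covers $C^i_s\to C^i_{s-1}$.
* The nodes $F^{q_0}_s,F^*_s$ have $\ell\nmid s$, so (1) covers their endpoint edges.
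* The node $E^*_s$ has $\ell\mid s$. Its children have colors $\beta_s$ and $\alpha_{s-1}$, which agree by (1).

The pattern is therefore admissible in both tasks at every horizon. Doubling its lags gives window at most $4\ell$. $\square$

### B.6 Proof of Theorem 2(c)

Suppose that a pattern of window $w$ is exact at a horizon $H\ge w+3$. Keep its even lags and halve them, and put $\kappa=\lfloor w/2\rfloor$. Any linear model of either task extends to the full diagram by giving the other nodes no coordinates. The halved pattern is therefore exact for both tasks at horizon $\kappa+1$. We show that $T(p)<w$.

**Step 1: The $B$ track changes color.** Apply Lemma 4 to Task 1, with $\mathbf Z=\mathbf Z_{X_0}$. The bidirected edges make $A_0$ and $B_0$ red.

Suppose that every $B_s$ is red. Since $S_{\kappa+1}\notin\mathbf Z$, the node $V_{\kappa+1}$ is red as well. Its directed path to $Y$ then contains a red node $V_j\in\mathbf Z$, which ends an open walk.

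Every ancestor of $Y$ in Task 1 is also one in Task 2, and $\mathbf Z$ is the same. So this walk is open in Task 2, and $V_j$ is active there. Its parent $F^\dagger_j$ is then active too. But all $E^\dagger_s$ are active in Task 2, contrary to Lemma 3.

From now on we work in Task 1. Let $b$ be the least depth with $B_b$ blue. Then $B_b\in\mathbf Z$, so $1\le b\le\kappa$.

**Step 2: The cut spells a loop.** The children $B_b,B_{b-1}$ of $F^*_b$ have different colors, so $F^*_b$ is active. Hence $E^*_b$ is inactive, and its children share its color. In particular, $A_{b-1}$ is blue.

Let $a\ge1$ be least such that $A_a,\dots,A_{b-1}$ are all blue. The color change at $a$ makes both $A_a$ and $F^{q_0}_a$ active.

For $a\le s<b$, the node $A_s$ is blue and $B_s$ is red. So some $R^{\tau_s}_s$ on the selector path is active. Its partner $N^{\tau_s}_s$ is inactive, and hence so is the non-action child $M^{\tau_s}_s$. The path
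$$A_s\leftarrow L^{\tau_s}_s\leftrightarrow M^{\tau_s}_s\to B_s$$
now forces $L_s:=L^{\tau_s}_s$ to be active. All its parents are active as well. Applying exclusion to the flags gives:

* $\tau_a$ starts at $q_0$, consecutive transitions match, and $\tau_{b-1}$ ends at $q_0$;
* for $a\le s<b$, the node $F^{i,\sigma}_s$ is active exactly when $\sigma=\lambda_i(\tau_s)$.

Let $\tau_a,\dots,\tau_{c-1}$ be this walk up to its first return to $q_0$. The ring makes $F^{3,x_s}_s$ active, so $\lambda_3(\tau_s)=x_s$. The loop begins with $\#$, so its third tape is a prefix of $(\#p)^\omega$.

**Step 3: One action reads the whole loop.** Each of $X_0$ and the active $A$ nodes has at most one input on the $A$ track. The active $A$ nodes therefore form a single chain from $X_0$, each in the adjustment set of its predecessor in the chain. The only child of an $L$ node is on this track. Hence, for $a\le s<c$, the node $L_s$ is an input of the deepest active $A_j$ with $j\le s$.

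In particular, the pattern of $A$ contains $L^{\tau_a}$ at lag $0$. Suppose that $A_j$ were active for some $a<j<c$. Then $L^{\tau_a}_j$ would be active. So would its parent $E^q_j$, where $q\ne q_0$ is the source of $\tau_j$. But $F^q_j$ is an active parent of $L_{j-1}$, a contradiction.

Thus $L_a,\dots,L_{c-1}$ are all inputs of $A_a$. By Lemma 2, cloning preserves their covariances in every linear model.

**Step 4: The blocks agree.** Fix $i\in\{1,2\}$ and write $C=C^i$. Let depths $d,e\in[a,c)$ carry $\#$ on tape $i$. Suppose that $j\ge1$, that $d+j,e+j<c$, and that no $\#$ occurs in $(d,d+j]$. We claim that the symbol $\sigma$ at $d+j$ also occurs at $e+j$.

Put $O=F^{i,\sigma}$ and $\tau=\tau_{d+j}$. The node $C_d$ is active and $C_{d+1},\dots,C_{d+j}$ are not. So the pattern of $C$ contains no $C$ at lags $1,\dots,j$. Consider the linear model with unit coefficients and unit noises on the path
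$$L_d\leftarrow C_d\leftarrow\cdots\leftarrow C_{d+j}\leftarrow O_{d+j}\to L^\tau_{d+j}.\tag{2}$$
Its ends are correlated under the expert, and hence under cloning. If $\mathbf Z_{C_d}$ missed the path, the cloned $C_d$ would be fresh noise and the ends would be independent. Therefore the pattern of $C$ contains $O$ or $L^\tau$ at lag $j$.

Suppose that the symbol at $e+j$ is not $\sigma$. Then $\tau_{e+j}\ne\tau$, and $E^{i,\sigma}_{e+j}$ is a parent of $L_{e+j}$. Use model (2) with $e$ in place of $d$, and with noise variance $\delta^2$ at $L^\tau_{e+j}$. Add the branch
$$O_{e+j}\leftrightarrow E^{i,\sigma}_{e+j}\to L_{e+j},$$
again with unit coefficients and noises. Under the expert, $\operatorname{Cov}(L_e,L_{e+j})=1$.

The action $O_{e+j}$ is the earliest node with a coordinate, so its clone is fresh noise. Under cloning, both $O_{e+j}$ and $L^\tau_{e+j}$ are thus independent of $L_{e+j}$.

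Because the lags repeat, $C_e$ regresses on a subset of
$$O_{e+j},\quad L^\tau_{e+j},\quad E^{i,\sigma}_{e+j},\quad L_{e+j}$$
that includes one of the first two. If it includes $O_{e+j}$, the coefficients on the last two are zero. Otherwise they tend to zero with $\delta$: at $\delta=0$, the regressors remain nonsingular and $L^\tau_{e+j}=O_{e+j}$. Under cloning, therefore, $\operatorname{Cov}(L_e,L_{e+j})\to0$. This contradicts Step 3 and proves the claim.

Split tape $i$ before each $\#$, and apply the claim with $d$ at the start of a longest block $\#u$. Every other block agrees with it until that block's length or the end of the tape is reached. So the tape is a prefix of $(\#u)^\omega$. Lemma 1 now gives $T(p)\le c-a<w$, as required.

**Step 5: Time-homogeneity and the reward gap.** Let $w\le T(p)$. We have shown that some linear model gives $Y$ different laws under the two agents.

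Install each of its non-reward coordinates at every node of the same type. Use the time-shifted equation with independent noises and latents, omitting terms before time $0$. The resulting dynamics are time-homogeneous and consist of independent shifted copies of the original model. Cloning acts separately on these copies. Let $Y$ read only the unshifted one.

Finally, take many independent replicas of this system. Two distinct laws can be distinguished from sufficiently many independent samples with both error probabilities at most $\eta$. Let the reward be $1$ exactly when such a test selects the expert's law. $\square$

### B.7 Proof of Corollary 1

By Theorem 2, the template for $p$ has a pattern that is admissible at all horizons exactly when $T(p)<\infty$. The same holds for exactness. This proves both hardness statements. A computable bound on the smallest window would bound every finite $T(p)$, and would therefore decide halting.

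It remains to show that the admissibility problem is recursively enumerable. Fix a template and a pattern. The edges of each manipulated graph are definable over the ordered set $\{0,\dots,H\}$, and ancestry and d-connection are reachability properties. Admissibility is therefore expressed by a monadic second-order sentence, which can be constructed effectively. Whether such a sentence holds in all finite linear orders is decidable (Büchi, 1960). We can thus enumerate patterns and test each one. $\square$

## C Limitations

**Several actions per timestep.** Theorem 2 uses a fixed number of action types with separate adjustment sets, as allowed by Kumor et al. The experiments of Tagor et al. use one vector-valued action per timestep. Example 1 and Theorem 1 apply there, but we do not settle whether pattern existence is decidable in that case.

**Cloning with repeated lags.** The lower bound concerns the graphical criterion and cloning. It does not cover arbitrary policies that learn to ignore some of their inputs. In our diagrams, using different sets at the last two timesteps removes the obstruction.

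**Worst-case models.** The failing linear model and its dimension depend on the pattern and on $\eta$. The results limit guarantees derived from a diagram and do not dispute the measured performance of Causal SQIL or Causal IQ-Learn.
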